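# Learning from Prices without Mutual Absolute Continuity: A Threshold at Slope One Half

Claude

*Autonomous unpublished manuscript*

Nyarko showed that Bayesian agents with hierarchies of beliefs learn to play Nash equilibrium if best responses contract and priors are mutually absolutely continuous. In the linear Muth market, contraction means that the demand slope satisfies $|\beta|<1$. I ask for which slopes the condition on priors can be removed, when firms observe only prices and shocks are normal. Suppose it is common knowledge that priors on the intercept are normal, with a common variance and with means in a bounded interval. If $|\beta|<1/2$, output converges to equilibrium under every hierarchy. If $1/2<|\beta|<1$, however short the interval, then for small enough shocks some hierarchy sends output to infinity with probability close to one. The supremum of the possible growth exponents is $(2|\beta|-1)/(1-|\beta|)$. The same threshold holds for compact parameter sets when priors have uniformly full support and shocks are large enough. The case $|\beta|=1/2$ is left open. *Journal of Economic Literature* Classification Numbers: C72, D82, D83, D84.

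## 1. INTRODUCTION

A firm that learns about demand from past prices must form a view of what its rivals produced. This requires a view of what they believed, of what they thought others believed, and so on. When best responses contract, remote orders of belief have little effect on any one day's decision. One might expect that they also have little effect on what is eventually learned.

Nyarko [10] proves convergence to Nash equilibrium under contraction and a second condition, called (GH), that the agents' ex ante beliefs have the same null sets. Condition (GH) restricts beliefs about entire hierarchies, and it gives convergence for almost every profile of types. He also shows that output may cycle when (GH) fails. In that example, however, firms rule out the true demand curve. This leaves a natural question. If it is common knowledge that everyone has a sensible prior over demand, does convergence hold for *every* hierarchy?

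I answer this question for the leading example of [10], the linear Muth market with slope $\beta$, in two settings. In both, the dividing line is $|\beta|=1/2$, in the middle of the region where best responses contract.

In the first setting, priors on the intercept are normal, with a common variance and bounded means. For $|\beta|<1/2$, every hierarchy leads to equilibrium (Theorem 4.1). The main result, Theorem 4.2, is an example for each $1/2<|\beta|<1$ in which, when shocks are small, output diverges with probability close to one. Its growth exponent comes arbitrarily close to the upper bound of Theorem 4.1. All actual firms in the example have the same prior, and this is mutually believed to any prescribed finite order. It is common knowledge that prior means differ by as little as we please.

In the second setting, the parameter set is compact, as in the formal model of [10]. Priors on the intercept need only have uniformly full support. For $|\beta|<1/2$ and large enough shocks, (GH) can again be dropped (Theorem 5.1). For $1/2<|\beta|<1$ and shocks of any size, two types suffice to produce a non-Nash limit with positive probability (Proposition 5.2).

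Section 2 explains the idea, and Section 3 gives the model. Sections 4 and 5 treat the two settings. Section 6 lists what remains open. The proofs are in the appendix.

Bayesian learning in this market goes back to Townsend [12] and Feldman [5]. The condition $|\beta|<1$ is that of eductive stability in Guesnerie [7]. Weinstein and Yildiz [13] show that, in static games with contracting best responses, the influence of beliefs beyond order $K$ decays geometrically in $K$. Theorem 4.2 shows that with learning this influence can be unbounded over time, for every $K$.

The closest negative results concern misspecified learning. Frick, Iijima, and Ishii [6] show that social learning is fragile to small errors about the distribution of others' characteristics. Murooka and Yamamoto [8, 9] show that a small bias about the data-generating process can destroy correct learning when players also misjudge each other's bias. In the present paper nobody has a dogmatic bias about fundamentals, and best responses contract. To my knowledge, neither the threshold nor the growth exponent has appeared before.

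I borrow several ideas. The main example exploits the instability of following the best-fitting forecast, which is familiar from online prediction [3]. The proof of Theorem 5.1 applies the consistency argument of Schwartz [11] and Barron [1] at each order of belief. The limit in Proposition 5.2 is a steady state of the kind studied by Esponda and Pouzo [4].

## 2. A MOTIVATING EXAMPLE

There is a unit mass of firms. At date $n=1,2,\ldots$ the price is
$$p_n=\alpha-\beta y_n+\varepsilon_n,$$
where $y_n$ is aggregate output and the $\varepsilon_n$ are independent $N(0,\sigma^2)$ shocks. The slope $\beta\in(-1,1)$ and the law of the shocks are common knowledge. The intercept $\alpha$ is unknown. Each firm has cost $y^2/2$, so it produces its expectation of the price. Firms observe past prices and nothing else. As in [10, Section 2], we ignore nonnegativity constraints. The Nash output is $y^*=\alpha/(1+\beta)$.

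The following three steps are informal. Take $\beta>0$, and measure prices and outputs from their Nash levels.

*Step I (Rivals' output enters twice).* Suppose prices have averaged zero, and a firm believes that its rivals have been producing $Y$. It infers that the intercept is $\beta Y$. If it also believes that today they will produce $-Y$, it expects the price $2\beta Y$. Beliefs of this kind amplify deviations when $2\beta>1$.

*Step II (The reversal is always imminent).* The firm must hold such a belief every day, although the reversal never comes. Let it be unsure of the date of the reversal. A hypothesis under which the reversal is long past fits the prices badly. The best fit comes from a hypothesis under which it had just begun yesterday. That hypothesis predicts a full reversal today. Tomorrow it is discarded in favor of its successor.

*Step III (A clock).* The imagined rivals must have a Bayesian reason to reverse. Let them hesitate between two theories, one calling for high output and one for low output. If the likelihood ratio drifts steadily toward the second, their prior odds determine the date at which they switch. The two theories can themselves be of the kind described in Step II, which closes the construction.

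## 3. THE FORMAL MODEL

Let $T$ be a measurable space of *types*. A *population* is a probability measure $\rho$ on $T$, and $[t]$ is the population in which all firms have type $t$. A *world* is a pair $\omega=(\alpha,\rho)$. Each type $t$ has a prior $\pi_t$ over worlds, depending measurably on $t$, and regards the shocks as independent of the world. This specifies a hierarchy of beliefs about $\alpha$ for each type. As in [10, Section 9.2], a type may assign probability zero to the actual population. Thus (GH) is not imposed.

Let $y_n(t)$ be the output of type $t$, a function of $p_1,\ldots,p_{n-1}$. For any function $f$ on $T$, write $f(\rho)=\int f\,d\rho$. The mean price in world $\omega$ is $\mu_n(\omega)=\alpha-\beta y_n(\rho)$. Common knowledge of maximizing behavior and Bayesian updating means that
$$y_n(t)=\int\mu_n(\omega)\,d\pi_{t,n}(\omega)\qquad\text{for all }t,\tag{3.1}$$
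where $\pi_{t,n}$ is the posterior given $p_1,\ldots,p_{n-1}$.

As in [10], we require outputs at each history to be bounded over types. In both settings below, posterior means of $\alpha$ are bounded over types at each history. The right side of (3.1) is then a contraction of modulus $|\beta|$, so outputs are uniquely determined, date by date. We write $P_\omega$ for the law of prices in world $\omega$.

## 4. NORMAL PRIORS

### 4.1. *The Upper Bound*

*Condition (N).* There are $M,\tau>0$ such that every type $t$ believes that $\alpha$ is $N(m(t),\tau^2)$ and independent of the population, where $|m(t)|\le M$.

Centering the means at zero is only a normalization. Put
$$\nu=\sigma^2/\tau^2,\qquad N_n=\nu+n-1,\qquad \kappa=\frac{2|\beta|-1}{1-|\beta|}.$$

**THEOREM 4.1.** *Assume (N). There is a constant $C=C(\beta,M,\nu)$ such that, in every world and at every date,*
$$\sup_t|y_n(t)-y^*|\le Cn^{\kappa}+\frac{|\sum_{k<n}\varepsilon_k-\nu\alpha|}{(1+\beta)N_n}.$$
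*In particular, if $|\beta|<1/2$, then outputs converge to $y^*$ almost surely, uniformly over types.*

### 4.2. *The Bound Cannot Be Improved*

**THEOREM 4.2 (Divergence).** *Let $1/2<|\beta|<1$. Fix $M,\tau,R>0$, an integer $K\ge0$, a probability $q<1$, and an exponent $s_0\in[0,\kappa)$. For every sufficiently small $\sigma$ there is a countable type space satisfying (N), containing types $t_0,\ldots,t_K$, such that:*

*(a) each $t_i$ has prior mean zero, and for $i<K$ type $t_i$ is certain that all firms have type $t_{i+1}$;*

*(b) if $|\alpha|\le R$ and all firms have type $t_0$, then $y_n/n^{s_0}\to+\infty$ with probability at least $q$.*

Since $M/\tau$ may be as small as we like, the priors on $\alpha$ of all types, actual or imagined, can be arbitrarily close in total variation.

### 4.3. *The Type Space*

We describe the case $\beta>0$. The constants $\delta,\eta,\zeta,h_0,H_t$ are chosen in the appendix. Put $\theta=1-\delta$ and $v=2\sigma^2$. The *thresholds* are $h_i=h_0+i\eta v$ for $i\ge0$. For each sign $j=\pm1$ there are two *basic* types $U^j,V^j$, and one type $S_h^j$ for each threshold $h$. Let
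$$\rho_h^j=\theta[S_h^j]+\delta[U^{-j}].$$

| Type | Prior mean | Belief about the population |
|---|---|---|
| $r$ | $0$ | $[r]$ |
| $U^j$ | $jM$ | $\rho_h^j$, with $h$ unknown |
| $V^j$ | $-jM$ | $\theta\rho_h^j+\delta[r]$, with $h$ unknown |
| $S_h^j$ | $jM$ | mixture of the beliefs of $U^j$ and $V^{-j}$, in the ratio $1:e^{-h/v}$ |
| $t_i$, $i<K$ | $0$ | $[t_{i+1}]$ |
| $t_K$ | $0$ | $\zeta[U^{j_0}]+(1-\zeta)[r]$, for a suitable sign $j_0$ |

A basic type $t$ gives $h_i$, for $i\ge1$, the prior probability
$$\pi_t(h_i)=\eta^2\exp\{-[H_t+\eta(h_i-h_0)]/v\},\tag{4.1}$$
and puts the remaining mass on $h_0$.

The types $S_h^j$ are the hesitant rivals of Section 2. In the long run $V^j$ behaves like a slightly damped copy of $U^j$. Its theory therefore fits the prices slightly better, and this drives the clock.

## 5. A COMPACT SET OF FUNDAMENTALS

Now let $\alpha$ lie in a compact set $\Theta\subset\mathbb R$, under every prior and in the true world.

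*Condition (F).* For each $\delta>0$ there is $q_\delta>0$ such that, for every $\alpha\in\Theta$, every type gives probability at least $q_\delta$ to intercepts within $\delta$ of $\alpha$.

This restricts only first-order beliefs about the intercept.

**THEOREM 5.1.** *Let $|\beta|<1/2$. There is a constant $\sigma_0(\beta)$ with the following property. Assume (F) and one of these conditions:*

*(i) $\sigma\ge\sigma_0(\beta)\operatorname{diam}\Theta$;*

*(ii) $\Theta$ is an interval, and every type regards $\alpha$ as independent of the population.*

*Then in every world, aggregate output and the output of each type converge to $y^*$ almost surely.*

The bound on the slope in case (i) cannot be raised.

**PROPOSITION 5.2.** *Let $1/2<|\beta|<1$, $\sigma>0$, $\Theta=\{0,1\}$, and $0<q_L<q_H<1$. There is a space of two types, giving probabilities $q_L$ and $q_H$ to $\alpha=1$, and a world with $\alpha=0$ in which aggregate output converges with positive probability to a limit other than $y^*$.*

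## 6. WHAT IS NOT SETTLED

At $|\beta|=1/2$, Theorem 4.1 shows that output is almost surely bounded under (N). I do not know whether it converges.

Theorem 4.2 uses small shocks and the unbounded support of the normal prior. Proposition 5.2 uses a parameter set that is not an interval. I have therefore not shown that $1/2$ is sharp in case (ii) of Theorem 5.1. Nor do I claim convergence under (F) alone when shocks are small.

## 7. APPENDIX: THE PROOFS

### 7.1. *Proof of Theorem 4.1*

Adjoin the reference type $r$ of Section 4.3 to the type space. Put
$$z_n(t)=y_n(t)-y_n(r),\qquad u_n=p_n-y_n(r).$$
A firm with prior mean $m$ that is certain of $\rho$ estimates $\alpha$ by
$$\frac{\nu m+\sum_{k<n}(p_k+\beta y_k(\rho))}{N_n}.$$
Its price forecast therefore exceeds $y_n(r)$ by
$$g_n=x_n-\beta z_n(\rho),\qquad\text{where}\quad x_n=\frac{\nu m+\beta\sum_{k<n}z_k(\rho)}{N_n}.\tag{7.1}$$
Its predictive variance is $\sigma^2/w_n$, with $w_n=N_n/N_{n+1}$. Hence the likelihood of $\rho$ is proportional to $e^{-L_n/v}$, where $v=2\sigma^2$ and
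$$L_n=\sum_{k<n}w_k(u_k-g_k)^2.\tag{7.2}$$
For any type, $z_n(t)$ is the posterior mean of $g_n$.

Let $Z_n=\sup_t|z_n(t)|$ and $B_n=\nu M+|\beta|\sum_{k<n}Z_k$. By (7.1),
$$Z_n\le\frac{B_n}{(1-|\beta|)N_n},\qquad B_{n+1}\le B_n\Big(1+\frac{1+\kappa}{N_n}\Big).\tag{7.3}$$
Thus $B_n=O(n^{1+\kappa})$ and $Z_n=O(n^\kappa)$. In the world $(\alpha,\rho)$,
$$(1+\beta)(y_n(r)-y^*)=\frac{\sum_{k<n}\varepsilon_k-\nu\alpha-\beta\sum_{k<n}z_k(\rho)}{N_n}.\tag{7.4}$$
These give the bound. The last assertion follows from the strong law of large numbers. ∎

### 7.2. *Proof of Theorem 4.2*

Assume $\beta>0$ until the end of the proof of Lemma 7.1.

*Constants.* For $\delta\in(0,1/2)$ put
$$a=\theta-\delta,\qquad b=\theta^2+\delta,\qquad A=\frac1{1-\beta b},\qquad\gamma=\beta aA,\qquad s=\gamma-1.$$
Then $0<a<b<1$, and $s\to\kappa$ as $\delta\to0$. Fix $\delta$ so that $s>s_0$. Let
$$\chi=\min\{(1-\theta^2)/16,\ (1-\theta^2)s^2,\ \theta^2s^2/2\}.$$
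Constants implicit in $O(\cdot)$ will depend only on $\beta$ and $\delta$. We take $\eta$ small, and then an integer $n_0\ge1/\eta$ large.

Define positive sequences by
$$\bar x_1=M,\qquad \bar z_n=\frac{\bar x_n}{1+\beta a},\qquad \bar x_{n+1}=\frac{\beta a}{n}\sum_{k\le n}\bar z_k.$$
Put
$$\bar L_n=\sum_{2\le k<n}\frac{k-1}{k}\,\bar z_k^2,\qquad\bar\Lambda_n=(1-\theta^2)\bar L_n,$$
and set
$$c=\bar x_{n_0},\qquad h_0=\tfrac12(\bar\Lambda_{n_0-1}+\bar\Lambda_{n_0}),\qquad H_{U^j}=2\chi c^2,\qquad H_{V^j}=\chi c^2.$$
For $n\ge2$ we have $\bar x_n/2\le\bar x_{n+1}\le\bar x_n$. It follows that $\chi c^2\le\bar\Lambda_{n_0}-h_0\le2c^2$.

Finally, let $c_{n_0}=c$ and $c_{n+1}=c_n(1+s/N_{n+1})$. Then $c_n$ is increasing, and $c_n/n^s$ is bounded above and away from zero, uniformly in $\nu\le1$. Also
$$N_{n+1}c_{n+1}-N_nc_n=\gamma c_n,\qquad\sum_{n_0\le k<n}c_k/k=O(c_n).\tag{7.5}$$
For $n\ge n_0$, both $w_n$ and $c_{n+1}/c_n$ equal $1+O(\eta)$.

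Given $\eta'\in(0,1]$, call the history before date $n$ *admissible* if $|u_1|\le R+1$ and $|u_k|\le\eta'k^s$ for $2\le k<n$.

**LEMMA 7.1.** *For every sufficiently small $\eta$ there are $n_0$ and $\eta'$ such that, for all sufficiently small $\sigma$, all $n\ge n_0$, and all admissible histories before date $n$,*
$$|z_n(U^j)-jAc_n|\le\eta c_n.$$

*Proof.* Put $\lambda_t=j$ for $t=U^j$, and $\lambda_t=j\theta$ for $t=V^j$. Below, $t$ is a basic type and $j$ is its sign. Write $x_n(t,h)$, $g_n(t,h)$, and $L_n(t,h)$ for the quantities (7.1)–(7.2) under its hypothesis $h$. As a benchmark we also allow $h=\infty$, with $S_\infty^j=U^j$. Define
$$L_n(t)=-v\log\sum_h\pi_t(h)e^{-L_n(t,h)/v},\qquad\Lambda_n^j=L_n(U^j)-L_n(V^{-j}).$$
The types $U^j$, $V^{-j}$, and $S_h^j$ have the same prior mean. Bayes' rule therefore gives
$$z_n(S_h^j)=(1-\phi_n)z_n(U^j)+\phi_nz_n(V^{-j}),\qquad \phi_n=\phi_n^j(h)=\frac1{1+e^{(h-\Lambda_n^j)/v}}.\tag{7.6}$$

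*The opening dates.* Let $\sigma,\eta'\to0$ with $n_0$ fixed. By (7.3), all $z_n$ with $n\le n_0$ stay bounded. We claim that, uniformly in $h$ and in admissible histories,
$$x_n(t,h)\to\lambda_t\bar x_n,\qquad L_n(t,h)\to\lambda_t^2\bar L_n\qquad(2\le n\le n_0).$$
At $n=1$ we have $x_1(U^j,h)=jM$ and $\Lambda_1^j=0$. Suppose that $n<n_0$, and that either $n=1$ or the claim holds at $n$. Then $\Lambda_n^j\to\bar\Lambda_n<h_0$, so $\phi_n\to0$ uniformly in $h$. Hence
$$z_n(U^j)=j\bar x_n-\beta\big(\theta z_n(U^j)+\delta z_n(U^{-j})\big)+o(1).$$
This gives $z_n(U^j)\to j\bar z_n$ and $z_n(\rho_h^j)\to ja\bar z_n$. For $n\ge2$ it also gives $g_n(t,h)\to\lambda_t\bar z_n$. Since $\nu\to0$ and $w_1\to0$, the claim at $n+1$ follows from (7.1)–(7.2).

We may thus choose $\eta'$, and then $\sigma$, so small that
$$|x_{n_0}(t,h)-\lambda_tc|\le\frac{\eta c}{n_0},\qquad|L_{n_0}(t,h)-L_{n_0}(t,\infty)|\le\eta c^2,\qquad\frac{\chi c^2}2\le\Lambda_{n_0}^j-h_0\le3c^2.\tag{7.7}$$
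We also require $\nu\le1$, $\nu M\le c$, $v(1+|\log(s/A)|)\le\eta c^2$, and
$$\eta'n^s\le\eta c_n,\qquad e^{-\eta c_n^2/v}\le\eta^2/n^2\qquad(n\ge n_0).\tag{7.8}$$

*The induction.* From now on, redefine $\Lambda_{n_0-1}^j$ to be $h_0$. We prove the following for all $n\ge n_0$:
$$\chi c_n^2/2\le\Lambda_n^j-\Lambda_{n-1}^j\le(3+s^2)c_n^2,\tag{7.9}$$
$$z_n(t)=x_n(t,\infty)-\beta|\lambda_t|\big(\theta z_n(V^{-j})+\delta z_n(U^{-j})\big)+O(c_n/n),\tag{7.10}$$
$$|x_n(t,\infty)-\lambda_tc_n|\le\eta c_n,\qquad|z_n(t)-\lambda_tAc_n|\le\eta c_n.\tag{7.11}$$
Fix $n$, and assume these at all dates $k$ with $n_0\le k<n$.

*Step I (The fit of each hypothesis).* By (7.6) and (7.11), at these dates
$$z_k(\rho_h^j)=jAc_k[a-(a+b)\phi_k]+O(\eta c_k).$$
Sum over dates, using (7.5) and $\beta bA=(b/a)\gamma$. For $n_0\le k\le n$ and every $h$, we obtain
$$x_k(t,h)=O(c_k),\qquad x_k(t,h)/\lambda_t\ge-(b/a)c_k-O(\eta c_k).\tag{7.12}$$
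In particular, $g_k(t,h)=O(c_k)$ for $n_0\le k<n$.

For a threshold $h\ne h_0$, let $D(h)$ be the first date $k\in[n_0,n)$ with $\Lambda_k^j\ge h-\eta c_k^2$. Put $D(h)=n$ if there is none, and put $D(h_0)=n_0-1$. If $\eta<\chi/4$, then (7.8) and (7.9) give, for $n_0\le k<n$,
$$\phi_k\le\eta^2/k^2\ \text{ if }k<D(h),\qquad1-\phi_k\le\eta^2/k^2\ \text{ if }k>D(h).\tag{7.13}$$
With (7.7), this shows that $x_k(t,h)-x_k(t,\infty)=O(\eta c_k/k)$ for $n_0\le k\le D(h)$.

The benchmark forecast satisfies $g_k(t,\infty)/\lambda_t=-sc_k+O(\eta c_k)$. We compare $L_n(t,h)$ with $L_n(t,\infty)$ date by date, recalling that $|u_k|\le\eta c_k$.

(i) For $k<D(h)$, the two forecasts differ by $O(\eta c_k/k)$. By (7.5) and (7.7), these dates and the opening dates together contribute $O(\eta c_n^2)$ to the difference in losses.

(ii) For $k=D(h)\in[n_0,n)$, the identity $\beta A(a+b)=A+s$ gives
$$g_k(t,h)/\lambda_t=c_k[-s+(A+s)\phi_k]+O(\eta c_k).$$
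This date contributes at least $-\lambda_t^2s^2c_k^2-O(\eta c_k^2)$. Equality holds up to $O(\eta c_k^2)$ if $\phi_k$ is within $\eta$ of $\phi^*=s/(A+s)$.

(iii) For $k>D(h)$, (7.12) and (7.13) give
$$g_k(t,h)/\lambda_t\ge(b/a)(\gamma-1)c_k-O(\eta c_k)=(b/a)sc_k-O(\eta c_k).$$
Each such date contributes at least $(d-O(\eta))c_k^2$, where $d=\theta^2s^2(b^2/a^2-1)>0$.

*Step II (The posterior and the clock).* Let $E_k=\{h:D(h)=k\}$. We show that the posterior at date $n$ puts mass at least $1-1/n$ on $E_{n-1}$.

If $n=n_0$, then $E_{n-1}=\{h_0\}$. The other thresholds have total prior mass at most $e^{-\chi c^2/v}$, so the assertion follows from (7.7) and (7.8). Also $L_{n_0}(t)=L_{n_0}(t,\infty)+O(\eta c^2)$, and (7.9) holds by (7.7).

Let $n>n_0$. Define
$$\Sigma_k=-v\log\sum_{h\in E_k}\pi_t(h)e^{-L_n(t,h)/v},$$
$$W_n(t)=L_n(t,\infty)-\lambda_t^2s^2c_{n-1}^2+H_t+\eta(\Lambda_{n-1}^j-h_0).$$
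For $k\ge n_0$, every $h\in E_k$ exceeds $\Lambda_{k-1}^j$. Hence (4.1) gives
$$\pi_t(E_k)\le2\exp\{-[H_t+\eta(\Lambda_{k-1}^j-h_0)]/v\}.$$
Combining this with Step I and (7.9) yields
$$\begin{aligned}
\Sigma_n&\ge W_n(t)+(\theta^2s^2-O(\eta))c_{n-1}^2,\\
\Sigma_{n-1}&\ge W_n(t)-O(\eta c_n^2),\\
\Sigma_k&\ge W_n(t)+(d-O(\eta))\sum_{k<l<n}c_l^2\qquad(n_0-1\le k\le n-2).
\end{aligned}$$
In the last line, for $k\ge n_0$, we used $c_k\le c_{n-1}$ and $\Lambda_{n-1}^j-\Lambda_{k-1}^j=O(\sum_{k<l<n}c_l^2)$. For $k=n_0-1$ there is no date of kind (ii), and we used $\pi_t(h_0)\le1$ and $H_t\le\lambda_t^2s^2c_{n-1}^2$ instead.

The thresholds are spaced $\eta v$ apart, and $\Lambda_{n-1}^j-h_0\ge\chi c^2/2$. So there is a threshold $h^*\ne h_0$ with
$$\big|(\Lambda_{n-1}^j-h^*)/v-\log(s/A)\big|\le\eta.$$
It satisfies $|h^*-\Lambda_{n-1}^j|\le\eta c^2$. Hence $D(h^*)=n-1$, and $|\phi_{n-1}^j(h^*)-\phi^*|\le\eta$. By (i), (ii), (4.1), and (7.8), this one threshold gives $\Sigma_{n-1}\le W_n(t)+O(\eta c_n^2)$.

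For small $\eta$, every other $\Sigma_k$ therefore exceeds $\Sigma_{n-1}$ by at least $\eta c_n^2$. There are at most $n$ of them. By (7.8), the posterior mass outside $E_{n-1}$ is at most $1/n$, and
$$L_n(t)=W_n(t)+O(\eta c_n^2).$$
Subtracting the corresponding formula for the preceding date gives
$$L_n(t)-L_{n-1}(t)=O(\eta c_n^2)+\begin{cases}H_t,&n=n_0+1,\\ \lambda_t^2s^2c_n^2,&n>n_0+1.\end{cases}$$
Up to $O(\eta c_n^2)$, the increment of $\Lambda^j$ is thus $\chi c^2$ in the first case and $(1-\theta^2)s^2c_n^2$ in the second. This proves (7.9) at date $n$.

*Step III (Outputs).* By (7.1), (7.6), and (7.12), the largest value of $|z_n|$ among the types $U,V,S$ is at most $O(c_n)$ plus $\beta$ times itself. It is therefore $O(c_n)$.

Let $h\in E_{n-1}$. By (7.9) at date $n$, we have $1-\phi_n\le\eta^2/n^2$. Also $x_n(t,h)=x_n(t,\infty)+O(c_n/n)$. Indeed, for $n=n_0$ this is (7.7), and for $n>n_0$ date $n-1$ adds only $O(c_n)/N_n$ to the difference estimated in Step I. Averaging $g_n(t,h)$ over the posterior proves (7.10).

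For $n_0\le k\le n$, (7.1) and $\nu M\le c$ give $x_k(V^j,\infty)=\theta x_k(U^j,\infty)+O(c/k)$. So (7.10) implies
$$z_k(V^j)=\theta z_k(U^j)+O(c_k/k),$$
$$z_k(U^j)=x_k(U^j,\infty)-\beta b\,z_k(U^{-j})+O(c_k/k).$$
Let $X_k^\pm=\frac12[x_k(U^{+1},\infty)\pm x_k(U^{-1},\infty)]$, and define $Y_k^\pm$ in the same way from $z_k(U^{\pm1})$. Up to $O(c_k/k)$, we have $Y_k^-=AX_k^-$ and $Y_k^+=X_k^+/(1+\beta b)$. Substituting in (7.1) gives, for $n_0\le k<n$,
$$N_{k+1}X_{k+1}^-=(N_k+\gamma)X_k^-+O(c_k/k),$$
$$N_{k+1}X_{k+1}^+=(N_k+\gamma')X_k^++O(c_k/k),$$
where $\gamma'=\beta/(1+\beta b)$. Note that $|N_k+\gamma'|\le N_k+\gamma$.

Divide by $N_{k+1}c_{k+1}=(N_k+\gamma)c_k$. Each of $|X_k^-/c_k-1|$ and $|X_k^+/c_k|$ then grows by at most $O(k^{-2})$ per date. By (7.7), both are $O(1/n_0)$ at date $n$. The errors in (7.11) are therefore $O(c_n/n_0)$, with a constant independent of $n$ and $\eta$. Taking $n_0$ large proves (7.11) and completes the induction.

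*Negative slopes.* If $\beta<0$, replace $\rho_h^j$ by $\rho_h^{-j}$ in the beliefs of $U^j$ and $V^j$, and use $|\beta|$ in the definitions of the constants. The two changes of sign cancel in (7.1). The opening dates and Steps I and II are unchanged, except that a type of sign $j$ uses the clock $\Lambda^{-j}$. In (7.10), $V^{-j}$ and $U^{-j}$ become $V^j$ and $U^j$. Step III then gives $Y_k^\pm=AX_k^\pm+O(c_k/k)$, and the same recursions with $\gamma'=-|\beta|A$. For large $n_0$ we again have $|N_k+\gamma'|\le N_k+\gamma$. ∎

*Proof of Theorem 4.2 (Cont'd).* Define linear operators on sequences by
$$(Gz)_n=\frac{\beta}{N_n}\sum_{k<n}z_k-\beta z_n,\qquad(Jz)_n=z_n-\frac{\beta}{(1+\beta)N_n}\sum_{k<n}z_k.$$
By (7.1), $z(t_0)=\zeta G^{K+1}z(U^{j_0})$. In the world $(\alpha,[t_0])$, (7.4) gives
$$u_n=(Gz(t_0))_n+\xi_n,\qquad\xi_n=\varepsilon_n+\frac{\nu\alpha-\sum_{k<n}\varepsilon_k}{N_n}.$$

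The operator $G$ at most doubles $\max_{k\le n}|z_k|/k^s$. If the history before date $n$ is admissible, Lemma 7.1 and (7.3) bound this quantity for $z(U^{j_0})$ by a constant independent of $n$ and of small $\sigma$. We can therefore choose $\zeta>0$ so that admissibility before date $n$ implies $|(Gz(t_0))_n|\le\eta'n^s/2$.

Let $\mathcal E$ be the event that $|\varepsilon_n|\le\eta'n^s/8$ for all $n$. Since $s>0$, its probability tends to one as $\sigma\to0$. Take $\sigma$ so small that this probability is at least $q$ and $\nu R\le\eta'/4$. On $\mathcal E$ we have $|\xi_1|\le R+1/2$, and $|\xi_n|\le\eta'n^s/2$ for $n\ge2$. By induction, the history on $\mathcal E$ is admissible at every date.

By (7.4) and the strong law, almost surely
$$y_n-y^*=\zeta\,(JG^{K+1}z(U^{j_0}))_n+o(1).$$
By (7.5), $\sum_{n_0\le k<n}c_k/(N_nc_n)\to1/\gamma$. Thus $JG^{K+1}$ maps a sequence asymptotic to $c_n$ to one asymptotic to $\Gamma c_n$, where
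$$\Gamma=\Big(1-\frac{\beta}{(1+\beta)\gamma}\Big)\Big(-\frac{\beta s}{\gamma}\Big)^{K+1}\ne0.$$
It multiplies $\limsup|z_n|/c_n$ by at most a constant $C'=C'(\beta,K)$. At the outset, choose $\eta<A|\Gamma|/C'$, and let $j_0$ be the sign of $\Gamma$. Lemma 7.1 then gives $\liminf y_n/c_n>0$ almost surely on $\mathcal E$. Since $c_n$ has order $n^s$ and $s>s_0$, this proves (b). Part (a) holds by construction. ∎

### 7.3. *Proof of Theorem 5.1*

Translate so that the convex hull of $\Theta$ is centered at zero, and rescale so that $\sigma=1$. By (3.1), all outputs and mean prices lie in $[-\Delta/2,\Delta/2]$, where $\Delta=\operatorname{diam}\Theta/(1-|\beta|)$.

*Case (i).* We begin with an estimate for normal mixtures.

*Claim.* Fix $\vartheta<1$. If $\Delta$ is small enough, every mixture $Q$ of laws $N(d,1)$ with $|d|\le\Delta$ satisfies
$$\mathrm{KL}(N(0,1)\,\|\,Q)\ge\vartheta e^2/2,$$
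where $e$ is the mean of $Q$.

*Proof.* Assume $e\neq0$. Let $f(x)$ be $x$ truncated at $\pm|e|^{-1/2}$. By Jensen's inequality, the divergence is at least
$$E_{N(0,1)}\log(1-ef)-\log(1-eE_Qf).$$
Since $f$ is odd and $|ef|\le|e|^{1/2}$, the first term is at least $-(1+o(1))e^2/2$ as $\Delta\to0$. Normal tail bounds give $E_Qf=e+o(|e|)$, uniformly in $Q$. So $-\log(1-eE_Qf)\ge(1-o(1))e^2$. ∎

Fix $\vartheta\in(4\beta^2,1)$, and choose $\sigma_0(\beta)$ so that the claim applies.

Call a family of random sequences $X_n$ *negligible* if for each $\delta>0$ there are $C,c>0$ with $P_\omega(X_n>\delta)\le C\exp(-cn)$, uniformly over the family and over worlds. By Markov's inequality, mixtures of a uniformly bounded negligible family are negligible.

*Step I (Average errors).* Fix the true world $\omega=(\alpha,\rho)$. Put
$$e_n(t)=y_n(t)-\mu_n(\omega),\qquad R_n(t)=\sum_{k\le n}e_k(t)^2,\qquad d_n(\omega')=\mu_n(\omega')-\mu_n(\omega).$$
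Let $\ell_n(t)$ be the log density, with respect to $P_\omega$, of type $t$'s law for the first $n$ prices. Its increment is
$$\log\int\exp(d_n\varepsilon_n-d_n^2/2)\,d\pi_{t,n}.$$
This is a $\Delta$-Lipschitz function of $\varepsilon_n$. By the claim, its conditional mean is at most $-\vartheta e_n(t)^2/2$. Hence
$$\ell_n(t)\le-\vartheta R_n(t)/2+M_n(t),\tag{7.14}$$
where $M_n(t)$ is the sum of the centered increments.

For a lower bound, let $\pi_t^\delta$ be $\pi_t$ conditioned on $|\alpha'-\alpha|\le\delta$. On that event,
$$d_k^2=\big[\alpha'-\alpha-\beta(e_k(\rho')-e_k(\rho))\big]^2\le2\beta^2\big[e_k(\rho')^2+e_k(\rho)^2\big]+C\delta.$$
Define the probability measure $Q_t=\frac12\rho+\frac12\int\rho'\,d\pi_t^\delta$ on $T$. Condition (F) and Jensen's inequality give
$$\ell_n(t)\ge\log q_\delta+M_n'(t)-2\beta^2\int R_n\,dQ_t-C\delta n,\tag{7.15}$$
where $M_n'(t)=\sum_{k\le n}\varepsilon_k\int d_k\,d\pi_t^\delta$. Combining the two bounds,
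$$R_n(t)\le\frac{4\beta^2}{\vartheta}\int R_n\,dQ_t+\frac2\vartheta\big[C\delta n-\log q_\delta+M_n(t)-M_n'(t)\big].$$
The first coefficient is less than one, and $R_n$ is bounded, so we may iterate. This bounds $R_n(t)$ by a constant times the sum of $C\delta n-\log q_\delta$ and a mixture of the variables $M_n-M_n'$.

We use Gaussian concentration [2, Theorem 5.5]: if $F$ is $L$-Lipschitz and $\varepsilon$ is standard normal, then
$$E\exp\{\lambda(F(\varepsilon)-EF(\varepsilon))\}\le\exp(\lambda^2L^2/2).$$
Applied to each increment, it gives $E\exp\{\lambda(M_n-M_n')\}\le\exp(2\lambda^2\Delta^2n)$. By Jensen's inequality, the same holds for mixtures. Since $\delta$ is arbitrary, $R_n(t)/n$ is negligible. By (7.15), so is $-\ell_n(t)/n$.

Finally, $\mu_n(\omega)=y^*-\beta e_n(\rho)/(1+\beta)$. Hence $|\bar p_n-y^*|$ is negligible, where $\bar p_n$ is the average of the first $n$ prices.

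*Step II (From worlds to posteriors).* Let $X_n(\omega')$ be a function of the first $n$ prices that is negligible under $P_{\omega'}$. For each $\delta>0$,
$$E_\omega\big[\exp(\ell_n(t))\,\pi_{t,n+1}(X_n>\delta)\big]=\int P_{\omega'}(X_n(\omega')>\delta)\,d\pi_t\le C\exp(-cn).$$
Outside an exponentially small event, $\ell_n(t)\ge-cn/3$. Markov's inequality now shows that $\pi_{t,n+1}(X_n>\delta)$ is negligible.

*Step III (Raising the order).* Suppose that $|y_{n+1}(t)-y^*|-B$ is negligible, as it trivially is for $B=\Delta$. Apply Step II to
$$\Big|\bar p_n-\frac{\alpha'}{1+\beta}\Big|\qquad\text{and}\qquad\Big|y_{n+1}(\rho')-\frac{\alpha'}{1+\beta}\Big|-B.$$
Fix $\delta>0$. Outside an exponentially small event, $|\bar p_n-y^*|\le\delta$, and all but $\delta$ of the posterior lies on worlds where both quantities are at most $\delta$. In those worlds,
$$|\mu_{n+1}(\omega')-y^*|\le2\delta+|\beta|(B+\delta).$$
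By (3.1), $|y_{n+1}(t)-y^*|-|\beta|B$ is negligible. Iterating shows that $|y_n(t)-y^*|$ is negligible, and hence so is $|y_n(\rho)-y^*|$. The Borel–Cantelli lemma completes case (i).

*Case (ii).* Let a bar denote the average over dates before $n$, and work on the event $\bar\varepsilon_n\to0$. Given $\rho'$, the likelihood of $\alpha'$ is proportional to $\exp\{-(n-1)(\alpha'-X_n(\rho'))^2/2\}$, where
$$X_n(\rho')=\alpha+\bar\varepsilon_n+\beta\big(\bar y_n(\rho')-\bar y_n(\rho)\big).$$
These numbers are uniformly bounded. By (F) and independence, the posterior mean of $\alpha'$ given $\rho'$ is the projection of $X_n(\rho')$ on $\Theta$ plus $o(1)$, uniformly in $t$ and $\rho'$.

Projection on an interval is 1-Lipschitz. So the spread $D_n=\sup_{t,t'}|y_n(t)-y_n(t')|$ satisfies
$$D_n\le|\beta|\bar D_n+|\beta|D_n+o(1).$$
Thus $\limsup D_n\le2|\beta|\limsup D_n$, and $D_n\to0$. It follows that $X_n(\rho')\to\alpha$ uniformly, and that $y_n(t)=\alpha-\beta y_n(t)+o(1)$ uniformly in $t$. ∎

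### 7.4. *Proof of Proposition 5.2*

The types are $H$ and $L$. Write $(t',t'')=(H,L)$ if $\beta>0$, and $(t',t'')=(L,H)$ if $\beta<0$. Type $H$ is certain of $[t']$. Type $L$ believes that the population is $[t']$ if $\alpha=0$ and $[t'']$ if $\alpha=1$. The true world is $(0,[t''])$, so $y^*=0$.

Let $h_n$ and $l_n$ be the two posterior probabilities of $\alpha=1$, and let $D_n=y_n(H)-y_n(L)$. By (3.1),
$$y_n(H)=h_n-\beta y_n(t'),\qquad y_n(L)=l_n(1+|\beta|D_n)-\beta y_n(t').$$
Hence $D_n=(h_n-l_n)/(1+|\beta|l_n)$, and $D_1>0$.

Put $x_n=p_n+\beta y_n(t')$. In the true world, $x_n=|\beta|D_n+\varepsilon_n$. The log odds of $H$ and $L$ change by $\sigma^{-2}$ times
$$x_n-\tfrac12\qquad\text{and}\qquad(1+|\beta|D_n)\Big(x_n-\frac{1+|\beta|D_n}2\Big),$$
respectively. As long as $x_n-\frac12$ stays between $|\beta|D_1/8$ and $|\beta|D_1/4$, the first rises and the second falls by at least fixed amounts, and $D_n\ge D_1$. So with positive probability $(h_n,l_n)$ reaches any given neighborhood of $(1,0)$.

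At $(1,0)$ the drifts of the two log odds are $(|\beta|-\frac12)/\sigma^2>0$ and $-(1-\beta^2)/(2\sigma^2)<0$. Choose a neighborhood in which they keep these signs and are bounded away from zero. The innovations are conditionally normal with bounded variance. Hence, for small $\lambda>0$, the processes
$$\big((1-h_n)/h_n\big)^\lambda\qquad\text{and}\qquad\big(l_n/(1-l_n)\big)^\lambda,$$
stopped on leaving the neighborhood, are supermartingales. By the maximal inequality, a path starting close enough to $(1,0)$ never leaves, with positive probability.

On that event, the strong law for martingales gives $h_n\to1$ and $l_n\to0$ almost surely. Aggregate output then tends to $-\beta/(1+\beta)$ if $\beta>0$, and to $1$ if $\beta<0$. ∎
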